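# Competitive Distribution Estimation: The Exact Asymptotic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orlitsky and Suresh asked how much Kullback–Leibler loss an estimator of a distribution on $k$ symbols must concede to an oracle that knows the distribution up to relabeling. Under Poisson sampling with mean $n$, this competitive regret is known to be $\min\{k/n,n^{-2/3}\}$ up to powers of $\log(nk)$. We determine it, for exactly $n$ independent samples, up to a factor $1+o(1)$. As $n\to\infty$, uniformly over $k\ge2$, it equals
$$(1+o(1))\,n^{-2/3}\,\Psi\big((k-1)/n^{1/3}\big).$$
The function $\Psi$ is given by a variational formula built from a normal means problem. We have no closed form for it, but we prove that it is bounded, concave and strictly increasing, and that $\Psi(\kappa)=\kappa/2-\kappa^4/2+o(\kappa^4)$ as $\kappa\to0$.

## 1 Introduction

### 1.1 Background

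Let $\Delta_k$ be the set of distributions on $k$ symbols, and let $X^n$ consist of $n$ independent samples from $p\in\Delta_k$. The risk of an estimator $q$ and the min-max risk of a class $P$ are
$$r_n(q,p)=\mathbb E\,D(p\,\|\,q(X^n)),\qquad r_n(P)=\inf_q\sup_{p\in P}r_n(q,p).$$
Logarithms are natural. For every fixed $k$, Braess and Sauer [3] proved
$$r_n(\Delta_k)=(1+o(1))\frac{k-1}{2n}.\tag{1}$$
For fixed $n$, however, $r_n(\Delta_k)$ is unbounded in $k$.

### 1.2 Competitive formulation

To obtain a criterion suited to large alphabets, Orlitsky and Suresh [1] compared estimators with an oracle that knows the class $P_p$ of all relabelings of $p$. The resulting competitive regret, $r_n^{\mathbb P_\sigma}(\Delta_k)$ in their notation, is
$$R_n(k)=\inf_q\sup_{p\in\Delta_k}\big(r_n(q,p)-r_n(P_p)\big).$$

### 1.3 Previous results

Orlitsky and Suresh showed that a combination of the Good-Turing and empirical estimators has regret $O(n^{-1/3})$. They also proved
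$$\tilde\Omega\big(\min\{k/n,n^{-2/3}\}\big)\le R_n(k)\le\tilde O\big(\min\{k/n,n^{-1/2}\}\big),$$
where the upper bound uses an estimator from [4]. Their upper bounds hold even against the stronger natural oracle, which we do not study here.

The closest earlier work is by Han, Niles-Weed, Shen and Wu [2]. Under Poisson sampling, they showed that an estimator based on nonparametric maximum likelihood has regret
$$O\big(\min\{k/n,n^{-2/3}\}\log^{14}(nk)\big).$$
This identifies the exponent. They left open both an optimal-rate bound free of $k$ and the case of a fixed sample size.

We obtain the competitive counterpart of (1): an asymptotic equality, for fixed sample size, that holds for all alphabet sizes at once.

## 2 Results

The answer involves a Gaussian problem. For $x\in\mathbb R^m$, let $Y=x+Z$ with $Z\sim\mathcal N(0,I)$. Let $r^*(x)$ be the Bayes risk, under total squared error, of the uniform prior on the rearrangements of $x$. Define
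$$G(m,L)=\inf_{\hat x}\sup_{x\in[0,L]^m}\big(\mathbb E\|\hat x(Y)-x\|^2-r^*(x)\big),$$
with $G(0,L)=0$. Lemma 11 shows that the regret per unit length,
$$g(\rho)=\lim_{L\to\infty,\ m/L\to\rho}G(m,L)/L,$$
exists for all $\rho\ge0$. For $\kappa\in[0,\infty]$, put
$$\Psi(\kappa)=\frac12\sup\left\{\int_0^\infty g(\rho(y))\,dy:\ \rho\ge0,\ \int_0^\infty\rho(y)\,dy\le\kappa,\ \int_0^\infty\frac{y^2}4\rho(y)\,dy\le1\right\}.\tag{2}$$

**Theorem 1.** *We have $0<\Psi(\infty)<\infty$, and as $n\to\infty$, uniformly over $k\ge2$,*
$$R_n(k)=(1+o(1))\,n^{-2/3}\,\Psi\Big(\frac{k-1}{n^{1/3}}\Big).$$
*In particular, $n^{2/3}\sup_kR_n(k)\to\Psi(\infty)$.*

**Theorem 2.** *On $[0,\infty)$, the function $\Psi$ is continuous, concave and strictly increasing, and it tends to $\Psi(\infty)$. As $\rho\to0$ and $\kappa\to0$,*
$$g(\rho)=\rho-\frac{4\pi^2}3\rho^3+o(\rho^3),\qquad\Psi(\kappa)=\frac\kappa2-\frac{\kappa^4}2+o(\kappa^4).$$

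By concavity, $\Psi(\kappa)<\kappa/2$ for every $\kappa>0$. The two theorems therefore locate both ends of the transition from small to large alphabets.

**Corollary 3.** *Let $k_n\ge2$. Then $R_n(k_n)\sim(k_n-1)/(2n)$ if and only if $k_n/n^{1/3}\to0$. Also, $R_n(k_n)\sim\sup_kR_n(k)$ if and only if $k_n/n^{1/3}\to\infty$.*

We do not evaluate $\Psi(\infty)$ numerically. The estimator attaining Theorem 1 uses nearly min-max Gaussian rules, and we do not claim that it is efficiently computable.

In (2), a symbol of probability $y^2n^{-1/3}/4$ sits at position $y$. The two constraints bound the number of symbols and their total probability. Section 4 shows that symbols seen $o(n^{2/3})$ times contribute only $o(n^{-2/3})$ to the regret. Earlier analyses [2, 5, 6] compare the permutation oracle with a separable one. We instead prove that the permutation oracle is a smooth function of the multiplicity, and fit it by local cubics. Section 5 studies the Gaussian problem and proves Theorem 2. Sections 6–9 reduce the remaining symbols to that problem and prove Theorem 1.

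## 3 Preliminaries

Throughout, $n$ is large. The constants $C,c>0$ may change between lines and do not depend on $n,k,p$. A probability is *negligible* if it is $O(n^{-r})$ for every $r$, uniformly in $k$ and $p$.

Let $N_i$ be the multiplicity of symbol $i$, let $\Phi_t=\#\{i:N_i=t\}$, and let $\theta_i=np_i$. The loss $\ell(u,v)=u\log(u/v)-u+v$ is jointly convex and homogeneous, and
$$(\sqrt u-\sqrt v)^2\le\ell(u,v)\le(u-v)^2/v.\tag{3}$$
If $q_i=a_i/\sum_ja_j$, then
$$\sum_i\ell(\theta_i,a_i)=nD(p\|q)+\ell\Big(n,\sum_ia_i\Big).$$
For upper bounds it is therefore enough to construct unnormalized estimates $a_i$ of $\theta_i$.

A rule is *equivariant* if it commutes, in distribution, with relabelings. By convexity, averaging an estimator over relabelings or over auxiliary randomness does not increase its worst-case regret. We may thus work with randomized equivariant estimators.

Conditional expectations given $X^n$ refer to the model in which the labels of $p$ are first permuted uniformly at random. Label-invariant quantities have the same expectation in this model as under $p$. Put
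$$\theta_i^*=\mathbb E[\theta_i\mid X^n].$$
The Bayes rule $\theta^*/n$ has constant risk on $P_p$, so it is the oracle [1, 5]:
$$n\,r_n(P_p)=\mathbb E\sum_i\ell(\theta_i,\theta_i^*).$$
If a set $S$ and estimates $a$ are computed equivariantly from $X^n$ and auxiliary randomness, conditioning on these gives
$$\mathbb E\sum_{i\in S}\ell(\theta_i,a_i)=\mathbb E\sum_{i\in S}\ell(\theta_i,\theta_i^*)+\mathbb E\sum_{i\in S}\ell(\theta_i^*,a_i).\tag{4}$$

Let $B_i$ be binomial or Poisson variables whose means $\mu_i$ sum to at most $2n$. Except with negligible probability,
$$\max_i|\sqrt{B_i}-\sqrt{\mu_i}|\le\tfrac14\log n.\tag{5}$$
Indeed, the Chernoff bound and (3) bound the probability of a deviation $s$ by $2e^{-s^2}$. This handles the at most $2n$ indices with $\mu_i\ge1$. For the others, sum the bound $\Pr(B_i\ge t)\le\mu_i/t!$.

Write $\mathbb E_{\rm poi}$ for expectation when the $N_i\sim\mathrm{poi}(\theta_i)$ are independent.

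**Lemma 4.** *The alphabet can be split into three parts, possibly empty, such that $\mathbb EF\le C\,\mathbb E_{\rm poi}F$ for each part $A$ and each nonnegative function $F$ of $(\min\{N_i,n/2\})_{i\in A}$.*

*Proof.* Take the first symbol at which the partial sums of $\theta$ exceed $n/2$. The parts are this symbol, its predecessors and its successors. Only the singleton can have $\theta_A:=\sum_A\theta_i>n/2$.

The likelihood ratio of $(N_i)_{i\in A}$ between the two models is
$$\frac{\Pr(\mathrm{poi}(n-\theta_A)=n-\sum_AN_i)}{\Pr(\mathrm{poi}(n)=n)}.$$
By Stirling's formula it is bounded if $\theta_A\le3n/4$ or $\sum_AN_i\le n/2$. The only remaining outcome is $N_i\ge n/2$ for a singleton with $\theta_i>3n/4$. Its Poisson probability is at least $1/2$. ∎

## 4 Regret bounds for small multiplicities

### 4.1 Good-Turing estimators

For the smallest multiplicities we use the Good-Turing estimator [9]. The next lemma is a fixed-sample-size variant of the analysis in [1, Appendix C].

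**Lemma 5.** *Let $t\le n/4$, and set $a_i=(t+1)(\Phi_{t+1}+3)/\Phi_t$ when $N_i=t$. Then*
$$\mathbb E\sum_{i:N_i=t}\ell(\theta_i^*,a_i)\le C(t+\log n).$$

*Proof.* Let $s=t+1$ and $M=\sum_{N_i=t}\theta_i$. Let $M_A$ and $\Phi_A$ be the contributions of a part $A$ to $M$ and $\Phi_s$. Then
$$\mathbb E\sum_{N_i=t}\ell(\theta_i^*,a_i)\overset{(a)}\le\mathbb E\,\ell\big(M,s(\Phi_s+3)\big)\overset{(b)}\le C\sum_A\mathbb E_{\rm poi}\frac{(M_A-s(\Phi_A+1))^2}{s(\Phi_A+1)}.$$
Step (a) uses Jensen's inequality and the fact that $\theta_i^*$ is constant on $\{i:N_i=t\}$. Step (b) uses (3), Cauchy–Schwarz and Lemma 4.

Under Poisson sampling, $\theta_i\Pr(N_i=t)=s\Pr(N_i=s)$. Hence $\mathbb E_{\rm poi}M_A=s\,\mathbb E_{\rm poi}\Phi_A$. Let $U=\max\{\theta_i:N_i=s\}$, with $\max\emptyset=0$. Reading $0/0$ as $0$, the same identity gives
$$\mathbb E_{\rm poi}\frac{M_A^2}{\Phi_A+1}=s^2\sum_{i\ne j\in A}\mathbb E_{\rm poi}\frac{1_{N_i=N_j=s}}{\Phi_A-1}+s\sum_{i\in A}\mathbb E_{\rm poi}\frac{\theta_i1_{N_i=s}}{\Phi_A}\le s^2\,\mathbb E_{\rm poi}\Phi_A+s\,\mathbb E_{\rm poi}U.$$
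Expanding the square, each term after (b) is at most $s+\mathbb E_{\rm poi}U$. With $b=2s+8\log n$, the Chernoff bound gives $\mathbb E_{\rm poi}U\le b+ne^{-b/8}\le b+1$. ∎

### 4.2 Smoothness of the oracle

**Lemma 6.** *Let symbols $i_0,\dots,i_4$ have distinct positive multiplicities $t_0,\dots,t_4$. Let $D_1$ and $D_2$ be the diameters of $\{\theta_{i_j}\}$ and $\{\log\theta_{i_j}\}$. The fourth divided difference of the oracle satisfies*
$$\left|\sum_{j=0}^4\frac{\theta^*_{i_j}}{\prod_{l\ne j}(t_j-t_l)}\right|\le C\,\mathbb E[D_1D_2^4\mid X^n].$$

*Proof.* Condition also on the random permutation outside these five symbols. Five positive values $\vartheta_0,\dots,\vartheta_4$ remain to be assigned.

For $y\in\mathbb R^5$, draw a permutation $\sigma$ with probability proportional to $\prod_l\vartheta_{\sigma(l)}^{y_l}$, and let $f_j(y)$ be the mean of $\vartheta_{\sigma(j)}$. The conditional mean of $\theta_{i_j}$ is $f_j(t_0,\dots,t_4)$. Each fourth-order partial derivative of $f_0$ is a joint cumulant of $\vartheta_{\sigma(0)}$ and four variables of the form $\log\vartheta_{\sigma(l)}$. Such cumulants are unchanged by shifts, so they are bounded by $CD_1D_2^4$ for all $y$.

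Let $F_j(y)$ be the divided difference of the values $f_0(y),\dots,f_j(y)$ at the nodes $y_0,\dots,y_j$. Let $s_j$ exchange $y_{j-1}$ and $y_j$. It also exchanges $f_{j-1}$ and $f_j$ and fixes the other $f_l$. Hence
$$F_j(y)=\frac{F_{j-1}(y)-F_{j-1}(s_jy)}{y_{j-1}-y_j}=\int_0^1\big[(\partial_{j-1}-\partial_j)F_{j-1}\big]\big(uy+(1-u)s_jy\big)\,du.$$
By induction, $F_j$ extends smoothly to $\mathbb R^5$ and its derivatives of order $4-j$ are bounded by $CD_1D_2^4$. Take $j=4$ and average over the extra conditioning. ∎

### 4.3 Locally cubic estimators

Smoothing Good-Turing estimates across neighboring multiplicities goes back to [9] and is also used in [4]. The version below competes with $\theta^*$ directly.

Fix an integer $T\in[n^{1/7},n^{2/3}]$, and let
$$d=\max\{3,\lfloor(T^7/n)^{1/11}\rfloor\},\qquad h=d/\sqrt T\le1.$$
A *window* is an integer interval $W=[t_W-d,t_W+d]$, with $t_W\in d\mathbb Z$, that meets $[T,2T)$. There are $O(\sqrt T/h)$ windows. They lie in $[T/2,3T]$, and each integer is in at most three of them. For a given window, write $u=(t-t_W)/d$ and
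$$w(t)=(1-|u|)_+,\qquad v(t)=(1,u,u^2,u^3)^\top,\qquad\phi(t)=w(t)v(t).$$
The weights $w$ of the different windows sum to one on $[T,2T)$.

Call a symbol *near* $W$ if $|\theta_i-t_W|\le T/d$. For such a symbol, $|\log(\theta_i/(t+1))|\le C/d$ on $W$, so its Poisson probabilities on $W$ agree up to a constant factor. The matrices $d^{-1}\sum_twvv^\top$ are positive definite for $d\ge3$ and have a positive definite limit. Hence there is an absolute $\gamma>0$ such that every near symbol satisfies
$$\mathbb E_{\rm poi}[(wvv^\top)(N_i)\mid N_i\in W]\succeq12\gamma I.\tag{6}$$

For each window compute
$$K=\#\{i:N_i\in W\},\qquad\Gamma=\sum_i(wvv^\top)(N_i),\qquad\hat b=\frac1{\sqrt T}\sum_iN_i\big(\phi(N_i-1)-\phi(N_i)\big).$$
The window is *good* if $K\ge1$ and $\Gamma\succeq\gamma KI$, and *bad* otherwise. Set $\hat\beta_W=\Gamma^{-1}\hat b$ for good windows and $\hat\beta_W=0$ for bad ones. For $T\le N_i<2T$, let
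$$\tilde a_i=N_i+\sqrt T\sum_W\hat\beta_W^\top\phi_W(N_i),\qquad a_i=\max\{\tilde a_i,N_i/2\}.$$

**Lemma 7.** *This estimator satisfies* $\ \mathbb E\sum_{T\le N_i<2T}\ell(\theta_i^*,a_i)\le Cn^{3/11}T^{1/11}$.

*Proof.* Define
$$e_i=\frac{\theta_i-N_i}{\sqrt T},\qquad e_i^*=\frac{\theta_i^*-N_i}{\sqrt T},\qquad z_i=1+|e_i|+\sqrt T\,\Big|\log\frac{\theta_i}{N_i}\Big|,$$
and let $\mathcal Z_W=\mathbb E_{\rm poi}\sum_{N_i\in W}z_i^{10}$. We repeatedly use Lemma 4 and the inequality $e_i^2\le h^{-2}+h^8z_i^{10}$.

*Moments.* For each symbol, $\mathbb E_{\rm poi}[z_i^{10};\,T/2\le N_i\le3T]\le C\theta_i/T$. There are three cases.

- If $T/8\le\theta_i\le8T$, then $z_i\le1+C|e_i|$, which has bounded moments.
- If $\theta_i<T/8$, then $z_i\le C\sqrt T\log(T/\theta_i)$ and $\Pr(N_i\ge T/2)\le(2e\theta_i/T)^{T/2}$.
- If $\theta_i>8T$, then $z_i\le C\theta_i$ and $\Pr(N_i\le3T)\le e^{-\theta_i/8}$.

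Consequently,
$$\sum_W\mathcal Z_W\le Cn/T.\tag{7}$$

The next three steps show that every window satisfies
$$\mathbb E\sum_iw(N_i)\big(e_i^*-\hat\beta_W^\top v(N_i)\big)^2\le C(h^{-2}+h^8\mathcal Z_W).\tag{8}$$

*Approximation.* Given the sample, $e_i^*$ and $\zeta_i=\mathbb E[z_i^5\mid X^n]$ depend on $i$ only through $N_i$. Among the multiplicities present in $W$, choose four with the smallest $\zeta$, or all of them if there are fewer. Interpolate $e^*$ at these points by a cubic.

For five symbols in $W$ we have $D_1\le C\sqrt T\max z_i$ and $D_2\le C\max z_i/\sqrt T$. By Lemma 6 and Newton's remainder formula, the interpolation error at any symbol $i$ in $W$ is at most $CT^{-2}d^4\zeta_i=Ch^4\zeta_i$. Thus
$$\mathbb E\min_\beta\sum_iw(N_i)\big(e_i^*-\beta^\top v(N_i)\big)^2\le Ch^8\mathcal Z_W.$$

*Good windows.* Here the sum in (8) exceeds this minimum by $(\hat b-b)^\top\Gamma^{-1}(\hat b-b)$, where $b=\sum_i\phi(N_i)e_i^*$. We have
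$$\hat b-b=\mathbb E\Big[\sum_i\xi_i\,\Big|\,X^n\Big],\qquad\xi_i=\frac{N_i\phi(N_i-1)-\theta_i\phi(N_i)}{\sqrt T},$$
and $\|\xi_i\|\le C(h^{-1}+|e_i|)1_{N_i\in W}$. Under Poisson sampling each $\xi_i$ has mean zero, by the identity underlying the estimators of Good and Robbins [9, 10]. Let $K_A$ and $\Gamma_A$ be the contributions of part $A$ to $K$ and $\Gamma$. The expected excess is at most
$$C\sum_A\mathbb E_{\rm poi}\frac{\|\sum_{i\in A}\xi_i\|^2}{1+K_A}\overset{(a)}=C\sum_A\mathbb E_{\rm poi}\frac{\sum_{i\in A}\|\xi_i\|^2}{1+K_A}\le C(h^{-2}+h^8\mathcal Z_W).$$
For (a), a cross term $\xi_i^\top\xi_j$ vanishes unless both symbols are in $W$. Its denominator may therefore be replaced by $3+K_{A\setminus\{i,j\}}$, and independence makes its mean zero.

*Bad windows.* These contribute at most $h^{-2}\mathbb E[K;\text{bad}]+Ch^8\mathcal Z_W$. If $W$ is bad and $K\ge1$, some part has $K_A\ge K/3$ and $\Gamma_A\not\succeq3\gamma K_AI$.

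In the Poisson model, condition on which symbols of $A$ fall in $W$. Their multiplicities remain independent. If at least half of them are near, then (6) and Chebyshev's inequality in Frobenius norm bound the probability of $\Gamma_A\not\succeq3\gamma K_AI$ by $C/K_A$. Otherwise, $K_A$ is at most twice the number of symbols in $W$ that are not near. Each such symbol has $z_i\ge1/h$. Hence
$$\mathbb E[K;\text{bad}]\le C(1+h^{10}\mathcal Z_W),$$
which completes (8).

*Summation.* By (3),
$$\ell(\theta_i^*,a_i)\le\frac2T\Big((\theta_i^*-\tilde a_i)^2+(N_i/2-\theta_i^*)_+^2\Big).$$
The first term is controlled by (8) and convexity, since the weights sum to one. For the second, $\sqrt T/2\ge1/h$ gives $(N_i/2-\theta_i)_+^2/T\le h^8z_i^{10}$, and Jensen's inequality applies. By (7), the total is at most
$$C\big(\sqrt T\,h^{-3}+h^8n/T\big)\le Cn^{3/11}T^{1/11}.\qquad∎$$

Let $t_0=\lceil n^{1/7}\rceil$. Define $a^{\rm sm}$ by using Lemma 5 below $t_0$, Lemma 7 for each $T=2^jt_0\le n^{2/3}$, and $a_i^{\rm sm}=N_i$ for all larger multiplicities.

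**Lemma 8.** *For $n^{1/7}\le T\le n^{2/3}$,*
$$\mathbb E\sum_{N_i<T}\ell(\theta_i^*,a_i^{\rm sm})\le Cn^{3/11}T^{1/11}.$$
*Moreover, $R_n(k)\le Cn^{-2/3}$ for all $k$.*

*Proof.* Multiplicities below $t_0$ contribute at most $Cn^{2/7}\le Cn^{3/11}T^{1/11}$. The bounds from Lemma 7 form a geometric series. This proves the first claim. By (3) and (4), the symbols on which the empirical rule is used contribute at most $n^{-2/3}\sum_i\operatorname{Var}(N_i)\le n^{1/3}$. This gives the second. ∎

## 5 The Gaussian problem

Let $B(Q)$ be the Bayes risk of a prior $Q$ on $[0,L]^m$. Parameters and estimates range over a compact cube and the loss is continuous, so the minimax theorem gives
$$G(m,L)=\sup_Q\big(B(Q)-\mathbb E_Qr^*(x)\big).\tag{9}$$
By symmetrization, $Q$ may be taken exchangeable, and nearly min-max estimators may be taken equivariant. Clearly $0\le G(m,L)\le m$, and $G$ is nondecreasing in $L$.

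If $x$ is split into subvectors $x^{(j)}$, then
$$r^*(x)\ge\sum_jr^*(x^{(j)}),\tag{10}$$
because revealing which coordinates carry each subvector cannot increase the Bayes risk.

### 5.1 Regret per unit length

We follow the usual construction of thermodynamic limits [11], joining blocks separated by empty corridors. For $M\ge8$, let $w_M=4\sqrt{\log M}$.

**Lemma 9.** *Let $I_j$ be intervals of length at most $M$, at mutual distance at least $2w_M$. Let $x$ be the concatenation of vectors $x^{(j)}\in I_j^{m_j}$, where $m_j\le M$ and $m=\sum_jm_j$. Then*
$$r^*(x)\le\sum_jr^*(x^{(j)})+Cm/M.$$

*Proof.* If exactly $m_j$ observations lie at distance less than $w_M$ from $I_j$, apply the oracle for $x^{(j)}$ to them. Estimate every other coordinate by $Y_i$. This rule is equivariant, and its error at coordinate $i$ is at most $|Z_i|+2M$.

Call $i$ *stray* if $|Z_i|\ge w_M$. A block that no stray coordinate leaves or enters incurs exactly the loss of its own oracle. Each stray coordinate affects at most two blocks. The extra risk is therefore at most
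$$Cm\,\mathbb E[M^3+Z_1^2;\,|Z_1|\ge w_M]\le Cm/M.\qquad∎$$

Bayes risks add under product priors. Combining (9) with Lemma 9 gives the following.

**Lemma 10.** *If all $m_j,L_j\le M$, then*
$$G\Big(\sum_jm_j,\ \sum_j(L_j+2w_M)\Big)\ge\sum_jG(m_j,L_j)-\frac CM\sum_jm_j.$$

**Lemma 11.** *The limit $g(\rho)$ exists and lies in $[0,\rho]$. The function $g$ is concave, nondecreasing and unbounded. If $m,L\le M$ and $L'=L+2w_M$, then*
$$G(m,L)\le L'g(m/L')+Cm/M.\tag{11}$$

*Proof.* The case $\rho=0$ follows from $G\le m$. For $\rho>0$, define $g(\rho)$ at first as the upper limit, and fix $\eta\in(0,1)$. Choose $m_0,L_0$ so that, with $L_0'=L_0+2w_{\max\{m_0,L_0\}}$ and the constant $C$ of Lemma 10,
$$m_0/L_0'\le(1+\eta)\rho,\qquad(G(m_0,L_0)-C)/L_0'\ge g(\rho)-\eta.$$

Let $L\to\infty$ and $m/L\to\rho$. Join $\lfloor(1-\eta)L/L_0'\rfloor$ copies of this block by Lemma 10. Eventually they use at most $m$ coordinates. Apply the lemma again, with $M=\max\{m,L\}$, to append the remaining coordinates as a block of length zero. This costs length $o(L)$ and regret $O(1)$. The lower limit is thus at least $(1-\eta)(g(\rho)-\eta)$, so the limit exists.

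Joining two long blocks proves concavity. A nonnegative concave function on $[0,\infty)$ is nondecreasing. Joining arbitrarily many copies of one block proves (11).

Finally, Polyanskiy and Wu [7, Theorem 1 and Proposition 3] proved that $G(m,2)\ge c(\log m/\log\log m)^2$ for large $m$. With $M=m$, (11) then shows that $g$ is unbounded. ∎

### 5.2 Low density

Let $f$ be the density of $Y$ under $Q$, and let $J(f)=4\int\|\nabla\sqrt f\|^2$ be its Fisher information. Brown's identity [12] states that $\mathbb E[x\mid Y]=Y+\nabla f(Y)/f(Y)$ and $B(Q)=m-J(f)$. Hence
$$m-G(m,L)=\inf_Q\mathcal D(Q),\qquad\mathcal D(Q)=J(f)+\mathbb E_Qr^*(x).\tag{12}$$

Put $c_0=4\pi^2/3$. The prior in the next lemma is Girardeau's ground state for impenetrable particles on a line [14]. For $m=1$ it is the prior used by Bickel [13] for a bounded normal mean.

**Lemma 12.** *As $\rho\to0$, $\ \rho-g(\rho)\le(c_0+o(1))\rho^3$. Also, $G(1,L)\ge1-4\pi^2/L^2$.*

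*Proof.* Let $w=\log(1/\rho)$ and $L_1=L-2wm$. On the simplex $0<y_1<\dots<y_m<L_1$, take the density proportional to $\psi^2$, where
$$\psi(y)=\det\big(\sin(\pi jy_l/L_1)\big)_{j,l\le m}.$$
Let $Q$ be the law of the vector $x_l=y_l+2w(l-1)$. The function $\psi$ is a Dirichlet eigenfunction of the simplex. Convolution does not increase Fisher information, so
$$J(f)\le4\pi^2L_1^{-2}\sum_{j\le m}j^2.$$
Rounding each $Y_i$ to the nearest entry of $x$ shows that
$$r^*(x)\le4m\,\mathbb E[Z_1^2;\,|Z_1|\ge w]=m\cdot o(\rho^2).$$
Divide (12) by $L$, let $L\to\infty$ with $m/L\to\rho$, and then let $\rho\to0$. For $m=1$, take $w=0$ and note that $r^*=0$. ∎

For the converse, we first show that $\mathcal D$ penalizes nearby observations. Let $V(y)$ count the coordinates of $y$ that are at distance less than $1$ from another coordinate.

**Lemma 13.** *For every exchangeable $Q$ and every $K\ge4$,*
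$$\mathbb EV(Y)\le CK^2\big(e^{2K}\mathcal D(Q)+me^{-K^2/64}\big).$$

*Proof.* Cut the line into cells of length two, either at the even or at the odd integers. In each cell, pair the coordinates of $Y$ in order of index, leaving at most one unpaired. Then $V(Y)$ is at most three times the total number of pairs from the two cuttings. Fix one cutting and call its set of pairs $\mathcal M$. For a pair, write $U=Y_i-Y_j$ and $D=x_i-x_j$.

Given $x$ and the cells of all coordinates, the $Y_i$ are independent. If $x_i$ is within $K$ of the cell of $Y_i$, the conditional density of $Y_i$ is at most $CK$. Its variance is then at least $c/K^2$. Therefore
$$\mathbb E|\mathcal M|\le CK^2\,\mathbb E\sum_{\mathcal M}U^2+m\Pr(|Z_1|>K).$$
Since $U=\mathbb E[D\mid Y]-\partial_if/f+\partial_jf/f$ and the pairs are disjoint,
$$\mathbb E\sum_{\mathcal M}U^2\le3J(f)+3\,\mathbb E\sum_{\mathcal M}D^2.$$

Now reveal $Y$, and reveal $x$ up to exchanges within the pairs. This is at least as much as the oracle knows. By exchangeability, the sign of $D$ has posterior odds $e^{|D|U}$. The posterior variances of $x_i$ and $x_j$ thus sum to $\frac12D^2\operatorname{sech}^2(DU/2)$. As $|U|\le2$,
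$$\mathbb E\sum_{\mathcal M}D^21_{|D|\le K}\le2e^{2K}\,\mathbb E_Qr^*(x).$$
Finally, $|D|\le2+|Z_i|+|Z_j|$. Pairs with $|D|>K$ therefore contribute at most $Cm\,\mathbb E[Z_1^2;|Z_1|>K/4]\le Cme^{-K^2/64}$. Combining the bounds proves the lemma. ∎

What remains is a free-fermion lower bound for a dilute repulsive gas; see [16] for bounds of this kind with pair potentials. We prove the version needed here by the box method of [15].

**Lemma 14.** *As $\rho\to0$, $\ \rho-g(\rho)\ge(c_0-o(1))\rho^3$.*

*Proof.* Take $K=\log^{2/3}(1/\rho)$ in Lemma 13. For small $\rho$ and every exchangeable $Q$,
$$J(f)+\sqrt\rho\,\mathbb EV(Y)\le(1+\rho^{1/4})\mathcal D(Q)+m\rho^3.\tag{13}$$
Fix $A\ge1$ and let $\Lambda=A/\rho$. Put $E_0=0$ and
$$E_q=\inf\Big\{\int_{[0,1]^q}\big(4\|\nabla\psi\|^2+\Lambda^2\sqrt\rho\,V(\Lambda y)\psi^2\big)\,dy:\ \psi\in H^1,\ \|\psi\|_2=1\Big\}.$$
Splitting the coordinates into groups can only decrease the total of $V$. Hence $E_{q+q'}\ge E_q+E_{q'}$.

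We claim that for each fixed $q$,
$$\liminf_{\rho\to0}E_q\ge4\pi^2\sum_{j=0}^{q-1}j^2\ge c_0(q-1)_+^3.\tag{14}$$
Take near-minimizers along a sequence on which $E_q$ is bounded. A subsequence converges weakly in $H^1$ and strongly in $L^2$. Integrating along segments of length $1/\Lambda$ in direction $i$ gives
$$\int_{y_i=y_j}\psi^2\le C\Lambda\int_{|y_i-y_j|<1/\Lambda}\psi^2+\frac C\Lambda\int\|\nabla\psi\|^2=O\Big(\frac1{\Lambda\sqrt\rho}+\frac1\Lambda\Big)\to0.$$
So the limit has zero trace on every diagonal. Its restriction to any ordering of the coordinates extends to an antisymmetric $H^1$ function on the cube. The expansion of that function in products of $\cos(\pi jy_l)$ involves only distinct frequencies $j\ge0$. Its Rayleigh quotient is therefore at least $\pi^2\sum_{j<q}j^2$. Lower semicontinuity proves (14).

It follows that for small $\rho$, simultaneously for all $q$,
$$E_q\ge c_0\big(3A^2(q-1)-2A^3\big)-1.\tag{15}$$
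For $q\le q_0$, use (14) and the tangent to $t_+^3$ at $A$. For $q>q_0$, superadditivity gives $E_q\ge qE_{q_0}/(2q_0)\ge3c_0A^2q$, provided $q_0=q_0(A)$ is large.

Cut $\mathbb R$ into boxes of length $\Lambda$, and let $q_b$ count the coordinates of $Y$ in box $b$. Apply the definition of $E_q$ to $\sqrt f$ on each product of boxes, one group of coordinates at a time. This shows that the left side of (13) is at least $\Lambda^{-2}\,\mathbb E\sum_bE_{q_b}$. Keep only the at most $L/\Lambda+4$ boxes that meet $[-\Lambda,L+\Lambda]$. By (15), they contribute at least
$$\Lambda^{-2}\Big[3c_0A^2m\Pr(|Z_1|\le\Lambda)-\Big(\frac L\Lambda+4\Big)\big(2c_0A^3+3c_0A^2+1\big)\Big].$$
Minimize over $Q$, divide by $L$, and let $L\to\infty$ with $m/L\to\rho$. By (12) and (13),
$$\liminf_{\rho\to0}\frac{\rho-g(\rho)}{\rho^3}\ge c_0-\frac{3c_0}A-\frac1{A^3}.$$
Let $A\to\infty$. ∎

### 5.3 Proof of Theorem 2

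Lemmas 12 and 14 give the expansion of $g$.

The constraints in (2) are linear and $g$ is concave. Thus $\Psi$ is concave and nondecreasing. Since $0\le\Psi(\kappa)\le\kappa/2$, it is continuous. Restricting a feasible function to compact subintervals of $(0,\infty)$ makes its integral finite. Monotone convergence then gives $\Psi(\kappa)\to\Psi(\infty)$.

Replacing $\rho(y)$ by $\rho(\lambda y)$ shows that, for $\lambda\ge1$,
$$\int\rho\le\kappa\quad\text{and}\quad\int\frac{y^2}4\rho\le\lambda^3\quad\Longrightarrow\quad\int g(\rho)\le2\lambda\Psi(\kappa).\tag{16}$$
Let $\kappa<\infty$ and $\delta,s\in(0,1)$. Shift a feasible function to the right by $s$, and give it the value $\delta/s$ on $[0,s]$. The second constraint integral is then at most $(1+s\sqrt\kappa/2)^2+s^2$. By (16),
$$2\Psi(\kappa)+s\,g(\delta/s)\le2(1+C_\kappa s)\Psi(\kappa+\delta).$$
As $s\to0$, $g(\delta/s)\to\infty$. This rules out $\Psi(\kappa+\delta)=\Psi(\kappa)$.

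For the expansion of $\Psi$, let
$$\rho_*(y)=\alpha\sqrt{(b^2-y^2)_+},\qquad b=4/\sqrt\kappa,\qquad\alpha=\kappa^2/(4\pi).$$
Direct integration gives
$$\int\rho_*=\kappa,\qquad\int y^2\rho_*=4,\qquad\int\rho_*^3=\alpha^2(b^2\kappa-4)=\kappa^4/c_0.$$
Since $\max\rho_*\to0$, we obtain $2\Psi(\kappa)\ge\kappa-(1+o(1))\kappa^4$.

Conversely, fix $c_1\in(0,c_0)$ and choose $\rho_0>0$ such that $t-g(t)\ge c_1t^3$ on $[0,\rho_0]$. By convexity, $t-g(t)\ge c_1\rho_0^2t$ for $t\ge\rho_0$. Hence, for small $\kappa$ and all $t,y\ge0$,
$$t-g(t)\ge c_1\big(3\rho_*(y)^2t-2\rho_*(y)^3\big).$$
Now use $\rho_*^2\ge\alpha^2(b^2-y^2)$ and $3c_1\alpha^2b^2\le1$. Every feasible $\rho$ satisfies
$$\int g(\rho)\le(1-3c_1\alpha^2b^2)\kappa+12c_1\alpha^2+2c_1\int\rho_*^3=\kappa-\frac{c_1}{c_0}\kappa^4.$$
Let $c_1\to c_0$. ∎

## 6 Relating the two problems

We use the following result of Brown, Carter, Low and Zhang [8, Theorem 4]. Let $N\sim\mathrm{poi}(\lambda)$, and let $U$ be independent and uniform on $[-1/2,1/2)$. Then
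$$2\operatorname{sgn}(N+U)\sqrt{|N+U|}\tag{17}$$
is within squared Hellinger distance $C/\lambda$ of $\mathcal N(2\sqrt\lambda,1)$. Note that $N$ can be recovered from (17).

Define the truncated losses
$$\bar\ell(u,v)=\min\{2\ell(u,v),4\log^2n\},\qquad\bar s(x,y)=\min\{(x-y)^2,4\log^2n\}.$$
For fixed $c>0$, uniformly over $x\ge cn^{1/3}$ and $y\ge0$,
$$\bar\ell(x^2/4,y^2/4)=\bar s(x,y)+o(1).\tag{18}$$
If $|x-y|\le3\log n$, this is Taylor's formula. Otherwise, (3) shows that both losses equal $4\log^2n$.

Let $n_1=\lceil n^{3/5}\rceil$.

**Lemma 15.** *Fix $c>0$. Let $n+n^{3/5}\le\nu\le n+3n^{3/5}$ and $x_i=2\sqrt{\nu p_i}$. Let $H$ be a set of $m$ symbols with $x_i\ge cn^{1/3}$, and consider the Gaussian problem with mean $x_H$. The following hold, with $o(m)$ terms that are uniform for fixed $c$.*

*(i) Every estimator $a(X^n)$ yields a randomized Gaussian estimator $\hat x$ with $|\hat x_i-Y_i|\le\log n$ and*
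$$\mathbb E\|\hat x-x_H\|^2\le\mathbb E\sum_{i\in H}\bar\ell(\theta_i,a_i)+o(m).$$
*The construction uses only $a$, $H$, $\nu$ and $(x_i)_{i\notin H}$. If $x_i\le n^{1/3}/c$ on $H$, it does not need $\nu$.*

*(ii) Every Gaussian estimator $\hat x$ yields randomized estimates $a_i\in[1,n]$, for $i\in H$, with*
$$2\,\mathbb E\sum_{i\in H}\ell(\theta_i,a_i)\le\mathbb E\|\hat x-x_H\|^2+o(m).$$
*The construction uses only $\hat x$, $H$, $\nu$ and the last $n-n_1$ samples, and it commutes with relabeling.*

*Proof.* Since $\sum_ix_i^2=4\nu$, we have $m=O(n^{1/3})$. All Poisson means on $H$ used below are $\Omega(n^{2/3})$. Applying (17) to all of $H$ therefore costs $O(n^{-1/6})$ in total variation. This changes the expected total truncated loss by $o(m)$.

(i) Invert (17) at each $Y_i$, replacing negative counts by zero. Outside $H$, generate independent $\mathrm{poi}(x_i^2/4)$ counts. List all occurrences in random order and keep the first $n$, padding arbitrarily if there are too few. Exact Poisson counts total at least $n$ except with negligible probability. So the resulting sequence is within $O(n^{-1/6})$ of $X^n$ in total variation.

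Apply $a$ to this sequence and put $y_i=2\sqrt{\nu a_i/n}$. By (18) and homogeneity,
$$\bar s(x_i,y_i)\le\bar\ell(\theta_i,a_i)+o(1).$$
If $x_i\le n^{1/3}/c$, the same holds for $y_i=2\sqrt{a_i}$, because $|x_i-2\sqrt{\theta_i}|=O(n^{-1/15})$. Let $\hat x_i$ be $y_i$ clipped to $[Y_i-\log n,Y_i+\log n]$. The claim follows from
$$(\hat x_i-x_i)^2\le\bar s(x_i,y_i)+4Z_i^21_{|Z_i|>\log n}.$$

(ii) Let $\nu_-=n-2n_1$, and use $\mathrm{poi}(\nu_-)$ of the available samples. There are enough except with negligible probability. Apply (17) to the counts on $H$, multiply by $\sqrt{\nu/\nu_-}$, and call the result $Y$.

In total variation, $Y$ is within $O(n^{-1/6})$ of $\mathcal N(x_H,(\nu/\nu_-)I)$. That law is within $O(\sqrt m\,n^{-2/5})=O(n^{-1/6})$ of $\mathcal N(x_H,I)$.

Let $y_i$ be $\hat x_i(Y)$ clipped to $[Y_i-\log n,Y_i+\log n]$, and let $a_i$ be $ny_i^2/(4\nu)$ clipped to $[1,n]$. By (5), all $|Y_i-x_i|\le\log n$ except with negligible probability. On that event,
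$$2\ell(\theta_i,a_i)\le(x_i-y_i)^2+o(1)\le\bar s(x_i,\hat x_i(Y))+o(1).$$
Off that event, each loss is $O(n\log n)$. ∎

## 7 Upper bound

We use a small pilot sample to sort the frequent symbols into blocks, and treat each block as a separate Gaussian problem.

**Lemma 16.** *If $k/n^{1/3}\to\kappa\in(0,\infty]$, then $\limsup n^{2/3}R_n(k)\le\Psi(\kappa)$.*

*Proof.* Fix $\epsilon\in(0,1/2)$ and set
$$L=\epsilon n^{1/3},\quad T=4L^2,\quad\delta=n^{1/4},\quad\nu=n+n^{3/5},\quad x_i=2\sqrt{\nu p_i}.$$
In this proof the $O$ and $o$ terms may depend on $\epsilon$, but $C$ does not.

Let $\tilde N_i$ be the counts in the first $n_1$ samples, and let $\tilde x_i=2\sqrt{\nu\tilde N_i/n_1}$. By (5), the event $\mathcal E=\{\max_i|\tilde x_i-x_i|\le\delta\}$ fails with negligible probability. Draw $\tau$ uniformly from $[L,2L]$ and define, for $j\ge0$,
$$S_j=\{i:\tau+jL\le\tilde x_i<\tau+(j+1)L\},\qquad m_j=|S_j|,\qquad S=\bigcup_jS_j.$$
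Since $\sum_i\tilde x_i^2=4\nu$,
$$\sum_jm_j\big((j+1)L\big)^2\le4\nu.\tag{19}$$
In particular, $|S|=O(n^{1/3})$.

*The estimator.* On each $S_j$, take an equivariant Gaussian rule that is within $m_j/n$ of min-max for the interval $[\tau+jL-\delta,\tau+(j+1)L+\delta]$. Convert the combined rule into estimates on $S$ by Lemma 15(ii). Outside $S$, use $a_i^{\rm sm}$ if $N_i<T$ and $N_i$ otherwise. This estimator is equivariant. By (4), $n$ times its regret is at most
$$\mathbb E\sum_{i\notin S}\ell(\theta_i^*,a_i)+\mathbb E\sum_{i\in S}\ell(\theta_i,a_i)-\mathbb E\sum_{i\in S}\ell(\theta_i,\theta_i^*).\tag{20}$$

*First term.* By (5), except with negligible probability, every $i\notin S$ has $\sqrt{N_i}\le L+\delta<\sqrt T$. The symbols outside $S$ with $N_i\ge T$ always have total loss $O(n\log n)$. Lemma 8 therefore bounds the first term by $C\epsilon^{2/11}n^{1/3}+o(1)$.

*Second term.* Condition on the pilot sample and on $\tau$. Lemma 15(ii) gives
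$$2\,\mathbb E\sum_{i\in S}\ell(\theta_i,a_i)\le\mathbb E\Big[1_{\mathcal E}\sum_jr^*(x_{S_j})\Big]+\mathbb E\sum_jG(m_j,L+2\delta)+o(n^{1/3}).\tag{21}$$

*Third term.* Let $H=\{i:x_i\ge\tau-\delta\}$. This set does not depend on the sample, and it contains $S$ on $\mathcal E$. Hence
$$\begin{aligned}
\mathbb E\Big[1_{\mathcal E}\sum_jr^*(x_{S_j})\Big]&\overset{(a)}\le\mathbb E\,r^*(x_H)\\
&\overset{(b)}\le\mathbb E\sum_{i\in H}\bar\ell(\theta_i,\theta_i^*)+o(n^{1/3})\\
&\overset{(c)}\le2\,\mathbb E\sum_{i\in S}\ell(\theta_i,\theta_i^*)+o(n^{1/3}).
\end{aligned}\tag{22}$$
Step (a) is (10). For (b), apply Lemma 15(i) to $a=\theta^*$. The resulting Gaussian rule and its risk bound are the same for all rearrangements of $x_H$, so the bound also holds for $r^*(x_H)$. For (c), on $\mathcal E$ every $i\in H\setminus S$ has $|x_i-\tau|\le\delta$. Only $O(n^{1/3})$ symbols have $x_i\ge L/2$, so averaging over $\tau$ gives $\mathbb E|H\setminus S|=O(n^{1/4})$. Each of these symbols contributes at most $4\log^2n$.

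*The Gaussian regrets.* Let $L'=L+2\delta+2w_n$. Let $\rho$ equal $m_j/L'$ on $[jL'n^{-1/3},(j+1)L'n^{-1/3})$. Then $\int\rho\le kn^{-1/3}$, and (19) gives
$$\int\frac{y^2}4\rho\le(L'/L)^2\,\nu/n=1+o(1).$$
By (11) with $M=n$, followed by (16),
$$\sum_jG(m_j,L+2\delta)\le n^{1/3}\int g(\rho)+o(1)\le(2+o(1))\,n^{1/3}\,\Psi(kn^{-1/3}).$$

Substituting this, (21) and (22) into (20) gives, uniformly in $p$, a bound that implies
$$\limsup n^{2/3}R_n(k)\le\Psi(\kappa)+C\epsilon^{2/11}.$$
Let $\epsilon\to0$. ∎

## 8 Lower bound

As in [1, Appendix D], we vary the probabilities of $O(n^{1/3})$ symbols and add one heavy symbol. To obtain the exact constant, we draw the probabilities from nearly least favorable Gaussian priors.

**Lemma 17.** *Fix $M\ge8$ and $c\in(0,1)$. Let $I_j\subset[cn^{1/3},n^{1/3}/c]$ be closed intervals of lengths $L_j\le M$, at mutual distance at least $2w_M$. Let the integers $1\le m_j\le M$ satisfy*
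$$m:=\sum_jm_j\le k-1,\qquad\sum_jm_j(\max I_j)^2/4\le(1-c)n.$$
*Then, with an absolute constant $C$,*
$$2nR_n(k)\ge\sum_jG(m_j,L_j)-\big(C/M+o(1)\big)m.$$

*Proof.* Let $H=\{1,\dots,m\}$. Draw the blocks of $x_H$ independently from priors $Q_j$ on $I_j^{m_j}$ that attain (9) within $1/n$. Define the constant $x_{m+1}$ and the random distribution $p$ by
$$\frac{x_{m+1}^2}4=n+2n^{3/5}-\mathbb E\sum_{i\in H}\frac{x_i^2}4\ge cn,\qquad\nu=\sum_{i\le m+1}\frac{x_i^2}4,\qquad p_i=\frac{x_i^2}{4\nu}.$$
All other symbols have probability zero.

There are $O(n^{1/3})$ blocks, and the contribution of each to $\nu$ varies over an interval of length $O(n^{1/3})$. By Hoeffding's inequality, $\nu$ lies in the range of Lemma 15 except with negligible probability. Fix an $x_H$ for which it does.

We construct an equivariant rule $a'$ that knows $P_p$ and $\nu$. Suppose exactly $m+1$ symbols are seen and one of them is strictly the most frequent. Give that symbol the value $\theta_{m+1}$. To the other $m$, apply the Gaussian oracle for $x_H$ through Lemma 15(ii). Use the value $1$ in all other cases.

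By (5), this rule identifies $H$ correctly except with negligible probability. Its values lie in $[1,n]$. Hence
$$2\,\mathbb E\sum_{N_i\ge1}\ell(\theta_i,a_i')\le r^*(x_H)+o(m).$$

Let $q$ be any equivariant estimator. Then
$$\begin{aligned}
2n\big(r_n(q,p)-r_n(P_p)\big)&\overset{(a)}\ge2\,\mathbb E\sum_{N_i\ge1}\big(\ell(\theta_i,nq_i)-\ell(\theta_i,a_i')\big)\\
&\overset{(b)}\ge\mathbb E\sum_{i\in H}\bar\ell(\theta_i,nq_i)-r^*(x_H)-o(m)\\
&\overset{(c)}\ge\mathbb E\|\hat x-x_H\|^2-r^*(x_H)-o(m).
\end{aligned}$$
For (a), write the left side as $2\,\mathbb E\sum_i\ell(\theta_i^*,nq_i)$, drop the unseen symbols, and apply (4) to both $nq$ and $a'$. Step (b) holds because all of $H$ is seen except with negligible probability. Step (c) is Lemma 15(i) in the version that does not use $\nu$. Thus $\hat x$ is a single Gaussian estimator that does not depend on $x_H$.

The worst-case regret of $q$ is nonnegative, so it is at least the integral of the regret over the admissible $x_H$. The excluded values of $x_H$ change the average of the last line by $o(1)$, since $\hat x$ always has risk $O(m\log^2n)$. Therefore
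$$2nR_n(k)\ge\sum_jB(Q_j)-\mathbb E\,r^*(x_H)-o(m).$$
Lemma 9 and the choice of the $Q_j$ complete the proof. ∎

**Lemma 18.** *If $k/n^{1/3}\to\kappa\in(0,\infty]$, then $\liminf n^{2/3}R_n(k)\ge\Psi(\kappa)$.*

*Proof.* The supremum in (2) is approached by step functions that have compact support in $(0,\infty)$ and satisfy both constraints strictly. To see this, first restrict a feasible function to a compact interval. Next average it over a fine grid. This preserves $\int\rho$, does not decrease $\int g(\rho)$, and changes $\int y^2\rho$ by a factor close to one. Finally, rescale as in (16).

Take such a function, with heights $\rho_s>0$ on finitely many intervals $J_s$. Fix a large $L_0$ and let $M=L_0\max\{1,\max_s\rho_s\}$. Pack each $n^{1/3}J_s$ with as many cells of length $L_0+2w_M$ as fit. At the center of each cell place an interval of length $L_0$, and assign it $\lfloor\rho_sL_0\rfloor$ coordinates.

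Because the constraints are strict, Lemma 17 applies for some fixed $c$ and all large $n$. It yields
$$\liminf2n^{2/3}R_n(k)\ge\sum_s|J_s|\,\frac{G(\lfloor\rho_sL_0\rfloor,L_0)}{L_0+2w_M}-\frac CM\int\rho.$$
By Lemma 11, the right side tends to $\int g(\rho)$ as $L_0\to\infty$. ∎

## 9 Proof of Theorem 1

Lemmas 8 and 18 give $\Psi(\infty)<\infty$, and Theorem 2 gives $\Psi(\kappa)>0$ for $\kappa>0$. To prove uniformity in $k$, it suffices to consider subsequences along which $k/n^{1/3}\to\kappa\in[0,\infty]$.

If $\kappa>0$, the claim follows from Lemmas 16 and 18 and the continuity of $\Psi$.

If $\kappa=0$, then by Theorem 2 we must show that $R_n(k)\sim(k-1)/(2n)$. For the lower bound, apply Lemma 17 to $k-1$ intervals of length $M$ in $[n^{1/3},2n^{1/3}]$, each with one coordinate. With Lemma 12, this gives
$$\liminf\frac{2nR_n(k)}{k-1}\ge1-\frac{4\pi^2}{M^2}-\frac CM.$$
Let $M\to\infty$.

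For the upper bound, note that $R_n(k)\le r_n(\Delta_k)$. Passing to a further subsequence, either $k$ is constant or $k\to\infty$. In the first case, (1) applies. In the second, estimate each $p_i$ by the binary min-max estimator applied to the indicator sequence of symbol $i$, and normalize. Each term $\ell(\theta_i,a_i)/n$ is at most the corresponding binary divergence. Hence, by (1),
$$r_n(\Delta_k)\le k\,r_n(\Delta_2)=(1+o(1))\frac{k-1}{2n}.\qquad∎$$
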